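# The Quadratic Price of Convex Penalization with Dependent Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare convex penalties, such as the Sparse Group LASSO, with subset selection when the regressors react to past errors and the design is unrestricted. For $k$ active variables among $d$, subset selection has prediction error of order $k\log d/T$ under the usual bound on the projected errors. Under the same bound, we prove that some seminorm, depending only on the design, achieves $k^2\log^2 d/T$ path by path. We then show that the square is necessary. There is a stationary ergodic regression with independent Gaussian errors and polynomially many predetermined regressors on which subset selection keeps its rate, while least squares with any design-dependent convex penalty has error of order at least $\min\{1,k^2/(T\log^6k)\}$. For $k=T^c$, the critical exponent for consistency is therefore $1/2$ for convex penalization, against $1$ for subset selection.

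*Keywords*: Convex Penalty, Dependent Data, Lower Bound, Model Selection, Sparse Group LASSO.

## 1 Introduction

Subset selection is the statistical benchmark for sparse regression. With $k$ active variables among $d$ and $T$ observations, its prediction error is of order $k\log d/T$ for every fixed design (Birgé and Massart, 2001). In practice it is replaced by a convex penalty, such as the LASSO or the Sparse Group LASSO (SGL) of Simon et al. (2013).

Poignard (2016) studied the SGL for convex criteria with stationary ergodic data and martingale difference scores. He showed that the SGL with fixed weights lacks the oracle property, and recovered that property with weights computed from a first step estimator. Error rates in high dimension were obtained by Cai, Zhang and Zhou (2022) for independent data, and by Basu and Michailidis (2015) and Babii, Ghysels and Striaukas (2022) for time series. These results concern particular penalties and rely on eigenvalue or incoherence conditions. They leave open how close the best convex penalty can come to subset selection when the data are dependent.

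Known lower bounds restrict the penalty or the computation. Bellec (2018) showed that the LASSO needs a compatibility condition. Zhang, Wainwright and Jordan (2017) treated separable penalties, Kelner et al. (2021) the preconditioned LASSO, and Oymak et al. (2015) combinations of given norms. Zhang, Wainwright and Jordan (2014) treated polynomial time methods under a complexity assumption. Celentano and Montanari (2022) and Tan, Yang and Rush (2026) obtained limits on convex regularization for exogenous, rotationally invariant designs. Traonmilin, Gribonval and Vaiter (2021) formulated the search for the best convex penalty in noiseless recovery.

Time series add a difficulty of their own, since past errors feed back into future regressors. Feedback biases least squares when there are many regressors (Mikusheva and Sølvsten, 2023), and it enlarges the error on a single coefficient (Lattimore, 2023; Lin et al., 2023).

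We show that feedback also separates the whole class of convex penalties from subset selection, and we determine the gap up to logarithms.

- For every design, some seminorm is within a factor of order $k+\log M$ of the pathwise bound for subset selection among $M$ supports (Theorem 4.1). No assumption is made on the dependence between errors and regressors.
- A factor $k$ is necessary, up to logarithms, even for a stationary ergodic process with independent Gaussian errors (Theorem 5.1).
- With regressors and coefficients in $\{0,1\}$, every convex penalty still loses an unbounded factor. For fixed $k$ our two bounds agree, logarithms included (Theorem 6.1).

We know of no earlier polynomial separation between subset selection and all design-dependent convex penalties.

The results have three limits. The penalty of Theorem 4.1 is not claimed to be computable in polynomial time. The process of Theorem 5.1 is very ill-conditioned, so it satisfies the dependence assumptions of Poignard (2016) but not his eigenvalue bounds. Finally, the lower bounds do not cover weights computed from the responses, as in the adaptive SGL. They show that penalized least squares needs such adaptation, or non-convexity, even to reach the right rate.

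Section 2 sets out the framework and Section 3 the consequences of the optimality conditions. Section 4 proves the upper bound. Section 5 proves the lower bound when $k$ diverges with $T$. Section 6 treats binary regressors.

## 2 Framework and notations

Let $x_t\in\mathbb R^d$ be the regressors and $X$ the $T\times d$ matrix with rows $x_t'$. The empirical criterion and the errors at the true parameter $\theta_0$ are
$$\mathbb G_Tl(\theta)=\frac1T\sum_{t=1}^Tl_t(x_t'\theta),\qquad \varepsilon_t=-\dot l_t(x_t'\theta_0).$$
Least squares corresponds to $l_t(u)=(y_t-u)^2/2$ with $y_t=x_t'\theta_0+\varepsilon_t$. The prediction error of $\hat\theta$ is $\|X(\hat\theta-\theta_0)\|^2/T$.

Let $\mathcal M$ be a family of $M$ subsets of $\{1,\dots,d\}$ that covers all indices, each subset having at most $k$ elements.

**Assumption 1.** Each $l_t$ is differentiable and $u\mapsto l_t(u)-u^2/2$ is convex.

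**Assumption 2.** The support of $\theta_0$ is contained in a member of $\mathcal M$.

We measure the size of $\mathcal M$ by
$$R=3k+4\log M .$$
For the SGL, take $m$ groups of size $b$ and the supports that meet at most $m_0$ groups, with $k\le m_0b$. Then $\log M\le m_0\log(\mathrm em/m_0)+k\log(\mathrm em_0b/k)$.

For a set of indices $U$, let $X_U$ be the corresponding columns, $V_U$ their span, and $P_U$ the orthogonal projection on $V_U$. Put $\mathcal V=\bigcup_{S\in\mathcal M}V_S$. The *noise level* of $\xi\in\mathbb R^T$ is the seminorm
$$\Lambda(\xi)=\max_{N\ge1}\ \max_{S_0,\dots,S_N\in\mathcal M}N^{-1/2}\|P_{S_0\cup\dots\cup S_N}\xi\|\le\|\xi\| .$$

*Subset selection*, written $\check\theta$, minimizes $\mathbb G_Tl$ over the vectors supported in a member of $\mathcal M$. A *convex estimator* is
$$\hat\theta\in\arg\min_\theta\{\mathbb G_Tl(\theta)+T^{-1}f_X(\theta)\},\tag{2.1}$$
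where $f_X:\mathbb R^d\to(-\infty,\infty]$ is proper and convex, and the minimum is attained for all responses. The penalty may depend in any way on $X$, on the statistical model and on independent randomization. It may not depend otherwise on the responses or on $\theta_0$.

We write $g$ for a standard Gaussian vector, $\gamma$ for its law, and
$$\delta(K)=\mathbb E\,\mathrm{dist}(g,K)^2 .$$
For a function $\Omega$ on the column space of $X$, the subdifferential $\partial\Omega(\mu)$ is the set of $z\in\mathbb R^T$ such that $\Omega(u)\ge\Omega(\mu)+\langle z,u-\mu\rangle$ for all $u$ in that space.

## 3 Optimality conditions

The first lemma is standard; see Oymak and Hassibi (2016) for the role of the distance to the subdifferential.

**Lemma 3.1.** *Under Assumptions 1 and 2, $\|X(\check\theta-\theta_0)\|\le2\Lambda(\varepsilon)$. If $f_X(\theta)=\lambda\Omega(X\theta)$ for a seminorm $\Omega$ and some $\lambda>0$, then*
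$$\|X(\hat\theta-\theta_0)\|\le\lambda\,\mathrm{dist}\big(\varepsilon/\lambda,\partial\Omega(X\theta_0)\big).$$

*Proof.* Let $L(u)=\sum_tl_t(u_t)$ and $\mu=X\theta_0$, so that $\nabla L(\mu)=-\varepsilon$. For $\Delta=X(\check\theta-\theta_0)$, strong convexity and $L(\mu+\Delta)\le L(\mu)$ give $\|\Delta\|^2/2\le\langle\varepsilon,\Delta\rangle\le\Lambda(\varepsilon)\|\Delta\|$.

For $\Delta=X(\hat\theta-\theta_0)$, optimality reads $-\nabla L(\mu+\Delta)\in\lambda\partial\Omega(\mu+\Delta)$. Subdifferentials are monotone, so for every $z\in\partial\Omega(\mu)$,
$$\|\Delta\|^2\le\langle\nabla L(\mu+\Delta)+\varepsilon,\Delta\rangle\le\langle\varepsilon-\lambda z,\Delta\rangle .\qquad\square$$

The next lemma contains all that the lower bounds use about convexity.

**Lemma 3.2.** *Consider least squares with a given design and a given convex penalty. Let $\Delta$ and $\tilde\Delta$ be the errors of the fitted values when the responses are $\mu+\varepsilon$ and $(\mu+D)+\tilde\varepsilon$, with means $\mu$ and $\mu+D$. If $D\ne0$ and $\nu=D/\|D\|$, then*
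$$\langle\nu,\Delta-\tilde\Delta\rangle\ge\langle\nu,\varepsilon-\tilde\varepsilon\rangle-\frac{\|\varepsilon-\tilde\varepsilon\|^2}{2\|D\|}.\tag{3.1}$$

*Proof.* We have $X'(y-X\hat\theta)\in\partial f_X(\hat\theta)$. By monotonicity, $y\mapsto X\hat\theta$ is 1-Lipschitz. Therefore
$$\|D\|+\langle\nu,\tilde\Delta-\Delta\rangle\le\|D+\tilde\Delta-\Delta\|\le\|D+\tilde\varepsilon-\varepsilon\|.$$
Expand the last norm and use $\sqrt{a^2+x}\le a+x/(2a)$. $\square$

We shall apply (3.1) in many directions and add up the results as follows.

**Lemma 3.3.** *Let $\nu_1,\dots,\nu_H$ be random unit vectors whose Gram matrix has norm at most 2. If $\mathbb P(|\langle\nu_j,\Delta\rangle|\ge a)\ge1/4$ for each $j$, then $\mathbb P(\|\Delta\|^2\ge Ha^2/16)\ge1/8$.*

*Proof.* The number $N$ of indices with $|\langle\nu_j,\Delta\rangle|\ge a$ satisfies $N\le H$ and $\mathbb EN\ge H/4$. Hence $\mathbb P(N\ge H/8)\ge1/8$. Moreover $Na^2\le2\|\Delta\|^2$. $\square$

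## 4 Pathwise properties

**Theorem 4.1.** *For every $X$ and $\mathcal M$ there is a seminorm $\Omega$ on the column space of $X$ with the following property. Under Assumptions 1 and 2, the estimator (2.1) with penalty $\lambda\Omega(X\theta)$, $\lambda>0$, satisfies*
$$\|X(\hat\theta-\theta_0)\|^2\le\mathrm eR\lambda^2\qquad\text{whenever }\Lambda(\varepsilon)\le\lambda .$$

The errors are arbitrary here, but the proof uses an auxiliary Gaussian vector. We recall the Gaussian transport inequality, applied to $\gamma$ conditioned on a set.

**Lemma 4.2** (Talagrand, 1996). *If $K$ is a Borel set with $\gamma(K)>0$, then $\delta(K)\le2\log(1/\gamma(K))$.*

The main step compares a single deterministic vector with Gaussian noise. It uses the formula for the divergence of a polyhedral projection, familiar from Meyer and Woodroofe (2000).

**Lemma 4.3.** *Let $K=\{z:\langle a_j,z\rangle\le b_j,\ j\le n\}$ be nonempty. Suppose that for every subspace $F$ spanned by some of the $a_j$, the projection of $\xi$ on $F$ has squared norm at most $\dim F$. Then*
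$$\mathrm{dist}(\xi,K)^2\le\mathrm e\,\delta(K).$$

*Proof.* Let $\Pi$ be the projection on $K$ and $v(z)=z-\Pi z$. The map $v$ is Lipschitz and $\nabla\|v\|^2=2v$. Let $F(z)$ be the span of the $a_j$ whose constraints are active at $\Pi z$. By the optimality conditions $v(z)\in F(z)$, so
$$\langle v(z),\xi\rangle\le\|v(z)\|\sqrt{\dim F(z)} .$$

The points that project into the relative interior of a given face form a convex set. On this set $F$ is constant, and $\Pi$ coincides with the projection on the affine hull of the face, which is a translate of $F^\perp$. Hence $\operatorname{div}v=\dim F$ almost everywhere.

Put $\phi(\tau)=\mathbb E\|v(\tau\xi+\sqrt{1-\tau}\,g)\|^2$, a continuous function on $[0,1]$. For $\tau<1$, Gaussian integration by parts gives
$$\phi'(\tau)=\mathbb E\big[2\langle v,\xi\rangle-\operatorname{div}v\big]\le\mathbb E\big[2\|v\|\sqrt{\dim F}-\dim F\big]\le\phi(\tau).$$
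Thus $\phi(1)\le\mathrm e\,\phi(0)$, which is the claim. $\square$

For distinct points $\mu_1,\dots,\mu_n\in\mathcal V$ and $c\in\mathbb R^n$, define the cells
$$K_i(c)=\{z\in\mathbb R^T:\langle z,\mu_j-\mu_i\rangle\le c_j-c_i\ \text{ for all }j\le n\}.$$
Prescribing their masses is the classical semi-discrete transport problem (Aurenhammer, Hoffmann and Aronov, 1998).

**Lemma 4.4.** *For every probability vector $\pi$ with positive entries, there is $c$ such that $\sum_i\pi_i\delta(K_i(c))\le R$.*

*Proof.* Consider
$$J(c)=\mathbb E\max_i(\langle g,\mu_i\rangle-c_i)+\sum_i\pi_ic_i .$$
Adding a constant to all the $c_i$ leaves $J$ unchanged, and $J(c)\ge\sum_i\pi_ic_i$ when $\min_ic_i=0$. So $J$ has a minimizer. Ties have probability zero, hence $\partial J/\partial c_i=\pi_i-\gamma(K_i(c))$. At the minimizer the cells $K_i$ have masses $\pi_i$.

Choose $S(i)\in\mathcal M$ with $\mu_i\in V_{S(i)}$. For $a\in V_{S(i)}$, let $h_i(a)$ be the standard Gaussian measure of the slice $\{u\in V_{S(i)}^\perp:a+u\in K_i\}$. When $h_i(a)>0$, Lemma 4.2 applied to this slice gives
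$$\delta(K_i)\le k+\|a\|^2+2\log(1/h_i(a)).\tag{4.1}$$

Suppose $i\ne j$, $S(i)=S(j)=S$, and $h_i(a)h_j(a)>0$. Then $\langle a,\mu_j-\mu_i\rangle=c_j-c_i$, so $a$ lies in a hyperplane of $V_S$. For a given $S$, the sets $\{h_i>0\}$ are therefore disjoint up to null sets.

Let $\gamma_S$ be the standard Gaussian measure on $V_S$, and draw $(I,a)$ with law $h_i(a)\gamma_{S(i)}(da)$. Then $\mathbb P(I=i)=\pi_i$, and by disjointness
$$\mathbb E\,\frac{\mathrm e^{\|a\|^2/4}}{h_I(a)}\le\sum_{S\in\mathcal M}\int\mathrm e^{\|a\|^2/4}\gamma_S(da)\le M2^{k/2}.$$
By Jensen's inequality, $\mathbb E[\|a\|^2+4\log(1/h_I(a))]\le4\log M+2k\log2$. Averaging (4.1) completes the proof. $\square$

*Proof of Theorem 4.1.* We may assume $X\ne0$. For $K\subset\mathbb R^T$ put
$$\rho(K)=\max\Big\{\delta(K),\ \mathrm e^{-1}\sup_{\Lambda(\xi)\le1}\mathrm{dist}(\xi,K)^2\Big\},\qquad\rho(\emptyset)=\infty .$$
By Lemma 3.1, it suffices to find a seminorm such that
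$$\rho(\partial\Omega(\mu))\le R\qquad\text{for all }\mu\in\mathcal V.\tag{4.2}$$

The functional $\rho$ is nonincreasing under inclusion, convex under Minkowski combinations, and unchanged by $K\mapsto-K$. It is also lower semicontinuous in the following sense. If $K$ contains all cluster points of all sequences $z_n\in K^{(n)}$, then $\mathrm{dist}(\cdot,K)\le\liminf\mathrm{dist}(\cdot,K^{(n)})$. Fatou's lemma then gives $\rho(K)\le\liminf\rho(K^{(n)})$.

*Finitely many points.* Let $(\mu_i)$ be a dense sequence of distinct points of $\mathcal V$, and consider the first $n$. A subspace of dimension $N\ge1$ spanned by vectors $\mu_j-\mu_i$, with $i$ fixed, lies in some $V_{S_0\cup\dots\cup S_N}$. So Lemma 4.3 applies to $K_i(c)$ and to every $\xi$ with $\Lambda(\xi)\le1$. It gives $\rho(K_i(c))=\delta(K_i(c))$.

The set
$$\mathcal T=\{t\in\mathbb R^n:\ \text{for some }c,\ \rho(K_i(c))\le t_i\text{ for all }i\}$$
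is nonempty, convex and upward closed. We claim that it contains the constant vector $R+1/n$. Otherwise, separation gives a probability vector $\pi$ with $\langle\pi,t\rangle\ge R+1/n$ on $\mathcal T$. Apply Lemma 4.4 to the weights $(1-\eta)\pi_i+\eta/n$. It yields $t\in\mathcal T$ with $(1-\eta)\langle\pi,t\rangle\le R$, a contradiction for small $\eta$.

So there is $c^{(n)}$, normalized by $c_1^{(n)}=0$, with $\rho(K_i(c^{(n)}))\le R+1/n$ for all $i\le n$.

*Passage to the limit.* Taking $\xi=0$ shows that each of these cells contains a point of norm at most $\sqrt{\mathrm e(R+1)}$. Hence $|c_i^{(n)}|\le\sqrt{\mathrm e(R+1)}\,\|\mu_i-\mu_1\|$. Along a diagonal subsequence, $c_i^{(n)}\to c_i$ for every $i$. By semicontinuity, the sets
$$K_i=\{z:\langle z,\mu_j-\mu_i\rangle\le c_j-c_i\text{ for all }j\ge1\}$$
satisfy $\rho(K_i)\le R$. Also $\langle z-\tilde z,\mu_i-\mu_j\rangle\ge0$ for $z\in K_i$ and $\tilde z\in K_j$.

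*Homogeneity.* Define $\Omega_0(u)=\sup\{\langle z,u\rangle:z\in\bigcup_iK_i\}$. Given $\mu\in\mathcal V$, choose $i_n$ with $\mu_{i_n}/n\to\mu$. Let $z$ be a cluster point of a sequence $z_n\in K_{i_n}$. Then $\langle z,u\rangle\le\Omega_0(u)$ for all $u$. For $\tilde z\in K_j$, dividing $\langle z_n-\tilde z,\mu_{i_n}-\mu_j\rangle\ge0$ by $n$ gives $\langle z,\mu\rangle\ge\langle\tilde z,\mu\rangle$. Thus $\Omega_0(\mu)=\langle z,\mu\rangle$ and $z\in\partial\Omega_0(\mu)$.

Such cluster points exist, because each $K_i$ meets a fixed ball. So $\Omega_0$ is finite on $\mathcal V$, and by subadditivity on the column space. By semicontinuity it satisfies (4.2).

Finally, $\Omega(u)=(\Omega_0(u)+\Omega_0(-u))/2$ is a seminorm, and $\partial\Omega(\mu)$ contains $(\partial\Omega_0(\mu)-\partial\Omega_0(-\mu))/2$. Hence $\Omega$ satisfies (4.2). $\square$

**Remark.** Inequality (4.2) also gives a benchmark without feedback. For fixed $X$, standard Gaussian errors and $\lambda=1$, Lemma 3.1 yields
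$$\mathbb E\|X(\hat\theta-\theta_0)\|^2\le R.\tag{4.3}$$

We now apply the theorem to martingale difference scores.

**Assumption 3.** For some filtration, $x_t$ is $\mathcal F_{t-1}$-measurable, $\varepsilon_t$ is $\mathcal F_t$-measurable, and $\mathbb E[\mathrm e^{u\varepsilon_t}\mid\mathcal F_{t-1}]\le\mathrm e^{\sigma^2u^2/2}$ for all real $u$.

**Lemma 4.5** (Abbasi-Yadkori, Pál and Szepesvári, 2011, Theorem 1). *Under Assumption 3, for fixed $U$ and $a>0$, with probability at least $1-\alpha$,*
$$\varepsilon'X_U(X_U'X_U+a^2I)^{-1}X_U'\varepsilon\le\sigma^2\big\{\log\det(I+a^{-2}X_U'X_U)+2\log(1/\alpha)\big\}.$$

**Corollary 4.6.** *Suppose that Assumptions 1–3 hold, that $\|\theta_0\|\le r$, and that each column of $X$ has squared norm at most $T$. Put*
$$\lambda=\sigma+\sigma\big\{2k\log(1+Tr^2/\sigma^2)+4\log M+2\log(2/\alpha)\big\}^{1/2}.$$
*There is a convex penalty, depending only on $X,\mathcal M,\sigma,r,\alpha$, such that $\|X(\hat\theta-\theta_0)\|^2\le\mathrm eR\lambda^2$ on an event of probability at least $1-\alpha$. On the same event, subset selection with a ridge term has squared error at most $4\lambda^2$.*

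*Proof.* Let $a=\sigma/r$. Append $d$ observations with design $aI_d$ and losses $u^2/2$. Their errors are $-a\theta_0$, so they contribute at most $\sigma$ to the noise level. In the augmented design, $\|P_U(\varepsilon,0)\|^2$ is the quadratic form of Lemma 4.5.

Apply that lemma to each $U=S_0\cup\dots\cup S_N$ at level $\alpha2^{-N}M^{-N-1}$. By Hadamard's inequality, the log-determinant is at most $(N+1)k\log(1+T/a^2)$. A union bound and $N+1\le2N$ show that the augmented noise level is at most $\lambda$ with probability at least $1-\alpha$. Apply Theorem 4.1 and Lemma 3.1 to the augmented problem. $\square$

## 5 Double asymptotic

We now let $k$ grow with $T$. In this section the criterion is least squares and $\mathcal M$ consists of all sets of size $k$. We compare the estimators under the condition on which the analysis of subset selection usually rests.

**Assumption 4.** With probability tending to one,
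$$\|P_U\varepsilon\|^2\le13\,|U|\log d\qquad\text{for all }U\subset\{1,\dots,d\}.\tag{5.1}$$

This holds for every fixed design with standard Gaussian errors as $d\to\infty$. Indeed, since $\mathbb E\exp(\chi^2_s/4)=2^{s/2}$, we have for $d\ge3$
$$\mathbb P\big(\exists U:\|P_U\varepsilon\|^2>12|U|\log d\big)\le\sum_{s\ge1}d^s2^{s/2}d^{-3s}\le2d^{-2}.\tag{5.2}$$

On the event (5.1), $\Lambda(\varepsilon)^2\le26k\log d$. For every real $k$-sparse $\theta_0$, subset selection then has squared error $O(k\log d)$, and Theorem 4.1 gives $O(k^2\log^2d)$. Our main result is that the square cannot be removed.

**Theorem 5.1.** *There are absolute constants $c_0>0$ and $k_0$ such that the following holds for $k_0\le k\le T$. There is a strictly stationary ergodic process $(x_t,\varepsilon_t)$, with $k\le d\le k^{24}$ and independent $\mathcal N(0,1)$ errors, which satisfies Assumption 3 and has two properties.*

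*(i) The event (5.1) has probability at least $1-1/k$.*

*(ii) For every convex estimator there is a $k$-sparse $\theta_0\in\{0,1\}^d$ such that*
$$\mathbb P\Big(\|X(\hat\theta-\theta_0)\|^2\ge c_0\min\Big\{\frac{k^2}{\log^6k},\,T\Big\}\Big)\ge\frac1{64}.$$

The construction has about $k$ stages, each on a larger scale than the preceding one. At each stage, feedback aligns one direction of the model with a noise component of squared norm about $k$. A convex estimator pays for all the stages. Subset selection pays for only a few, because each independent direction requires about $k$ further columns. The next lemma provides this last property.

**Lemma 5.2.** *Let $p$ be a sufficiently large power of 2 and $W=\{0,\dots,2p-1\}^p$. There are integers $k_p\asymp p\log^3p$ and $d\in[p^{22},p^{24}]$, matrices $A\in\mathbb R^{p^2\times d}$ and $B\in\mathbb R^{p\times d}$, and $k_p$-sparse vectors $\theta(w)\in\{0,1\}^d$, $w\in W$, such that:*

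*(a) $B\theta(w)=w$, and $A\theta(w)$ does not depend on $w$;*

*(b) $\dim\ker A_U\le|U|/p$ whenever $|U|\le p^2$.*

The random matrix used below comes from the study of short dependencies among sparse vectors (Feige, 2008). The token argument is a form of the Kikuchi graph walk used by Guruswami, Kothari and Manohar (2022). We also use the Sauer–Shelah lemma (Sauer, 1972): a subset of $\{0,1\}^N$ with more than $\sum_{i<h}\binom Ni$ elements realizes all $2^h$ patterns on some $h$ coordinates.

*Proof.* For a large absolute constant $C$, put
$$n=(4p^2)^6,\quad\ell=\lceil Cp\log^2p\rceil,\quad k_p=4\ell\log_2n,\quad q=\Big\lfloor\frac{n^2}{2^{15}pk_p}\Big\rfloor,\quad d=2k_pq .$$
Each of the $d$ indices has four *slots*. The slots are placed at independent uniform *sites* $i_1,\dots,i_4\in\{1,\dots,n\}$. The corresponding column of $A^0\in\mathbb R^{n\times d}$ is $\mathbf e_{i_3}+\mathbf e_{i_4}-\mathbf e_{i_1}-\mathbf e_{i_2}$. We first prove (a) and (b) for $A^0$.

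*Step 1: kernels are small.* Call a nonempty set $U$ of columns *closed* if no site carries exactly one slot of $U$. Link two columns of $U$ if some site carries exactly two slots of $U$, one from each. We claim that, with probability at least $9/10$, every closed set of size at most $p^2$ has a connected component with more than $p$ columns.

We bound the expected number of counterexamples of size $s\le p^2$.

- There are at most $2^s$ ordered lists $(s_i)$ of component sizes, with each $s_i\le p$.
- There are at most $\prod_i(\mathrm ed/s_i)^{s_i}$ choices of columns.
- There are at most $2^{4s}$ choices for the set of slots on sites that carry three or more slots. If this set has $u$ elements, it has at most $(4s)^u$ partitions.
- The other slots are paired within components, in at most $\prod_i(4s_i)^{2s_i}$ ways.

The resulting partition of the $4s$ slots has at most $(4s-u)/2+u/3$ classes. The probability that each class sits on a single site is therefore at most $n^{-2s-u/6}$. Since $4s\le n^{1/6}$, the expected number of counterexamples of size $s$ is at most
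$$(512\,\mathrm e\,dp/n^2)^s\le(\mathrm e/32)^s .$$
The sum over $s\ge1$ is below $1/10$, which proves the claim.

Now let $|U|\le p^2$, and let $U^*$ be the union of the supports of the vectors in $\ker A^0_U$. If $U^*$ is nonempty, it is closed, so it has a component $Z$ with $|Z|>p$. In a kernel vector, linked columns have equal coefficients up to sign. A kernel vector that vanishes at one index of $Z$ thus vanishes on all of $Z$. Hence
$$\dim\ker A^0_U\le1+\dim\ker A^0_{U^*\setminus Z},$$
and (b) follows by induction on $|U|$.

*Step 2: many sparse vectors have the same image.* Split the columns, in advance, into $2k_p$ groups of size $q$, labelled $(j,0)$ and $(j,1)$ for $j\le k_p$. Fix a word $\omega\in\{0,1\}^{k_p}$ and place tokens on sites $1,\dots,\ell$.

At step $j$, take the first column of group $(j,\omega_j)$ whose sites $i_1,i_2$ are distinct and both occupied. Move these two tokens to $i_3$ and $i_4$. The word *fails* if there is no such column, or if two tokens come to share a site.

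Each step examines a fresh group, and the choice of column does not involve $i_3,i_4$. The probability of failure is therefore at most
$$k_p\big\{\exp(-q\ell(\ell-1)/n^2)+2\ell/n\big\}.$$
The exponent $q\ell(\ell-1)/n^2$ is asymptotic to $\ell/(2^{17}p\log_2n)$, so it exceeds $3\log p$ when $C$ is large. The failure probability then tends to zero. By Markov's inequality, some $A^0$ satisfies (b) and has at least half of the words succeeding. Fix such a matrix.

For a successful word, let $\theta$ be the indicator of the $k_p$ columns used. Then $A^0\theta$ is the final token configuration minus the initial one, so it takes at most $n^\ell=2^{k_p/4}$ values. At least $2^{3k_p/4-1}$ words therefore share one value.

Put $h=p\log_2(2p)$. For large $p$, this number of words exceeds $(k_p+1)^h=2^{O(p\log^2p)}$. By the Sauer–Shelah lemma, they realize all patterns on some $h$ coordinates. Read these coordinates as the binary digits of $w\in W$, and choose one word, with its vector $\theta(w)$, for each $w$. The digit $\omega_j$ is the sum of the entries of $\theta$ in group $(j,1)$. So $w=B\theta(w)$ for a fixed matrix $B$, which proves (a).

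Finally, put $A=GA^0$, where $G$ is a $p^2\times n$ Gaussian matrix. Almost surely $G$ is injective on the column space of every $A^0_U$ with $|U|\le p^2$. Both properties are preserved. $\square$

*Proof of Theorem 5.1.* Let $p$ be the largest power of 2 with $k_p\le k$ and $5p^2\le T$. Then $p\asymp\min\{k/\log^3k,\sqrt T\}$, which is at least a constant multiple of $\sqrt k$. Take $d,A,B$ from Lemma 5.2. Let $\Gamma$ be a number that will be chosen large, depending on $p$.

*The process.* Let $(\varepsilon_t)_{t\in\mathbb Z}$ be independent $\mathcal N(0,1)$ variables and put $H=p/2$. An *episode* consists of $T_0=5p^2/2$ consecutive dates. Its regressors are, in order, the rows of
$$\Gamma^{H+1}A,\quad\Gamma Q_1B,\quad\Gamma^2Q_2B,\ \dots,\ \Gamma^HQ_HB,\quad\Gamma^{H+1}A .$$
We call the $p$ dates of $\Gamma^jQ_jB$ *stage $j$*, and write $\varepsilon^{(j)}\in\mathbb R^p$ for their errors. The matrices $Q_j$ are defined recursively:
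$$Q_j=\text{the projection on }\{u_1,\dots,u_{j-1}\}^\perp,\qquad u_j=\operatorname{sgn}(Q_j\varepsilon^{(j)})\in\{-1,0,1\}^p .$$

Episodes start at the dates $t_0+2T\mathbb Z$, where $t_0$ is uniform on $\{1,\dots,2T\}$ and independent of the errors. At all other dates $x_t=0$.

The regressors are predictable for $\mathcal F_t=\sigma(t_0,\varepsilon_s:s\le t)$. The process is a factor of the product of an i.i.d. sequence and a cyclic rotation, so it is stationary and ergodic. The sample $\{1,\dots,T\}$ meets at most one episode, in a prefix, a suffix or the whole. It contains a whole episode with probability at least $1/4$.

Condition on $t_0$. If no episode is met, (5.1) is trivial. Otherwise let $\mathcal E$ be the event that the squared errors of that episode sum to at most $2T_0$, and that
$$\|\varepsilon^{(j)}\|^2\le2p,\qquad\|Q_j\varepsilon^{(j)}\|_1\ge p/3\qquad(j\le H).$$
Given the past, $\|Q_j\varepsilon^{(j)}\|_1$ is a $\sqrt p$-Lipschitz function of $\varepsilon^{(j)}$, with mean at least $\sqrt{2/\pi}\operatorname{tr}Q_j\ge0.39p$. By Gaussian concentration, $\mathbb P(\mathcal E^c)$ is exponentially small in $p$.

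*Proof of (i).* If $|U|>p^2$, then on $\mathcal E$ we have $\|P_U\varepsilon\|^2\le2T_0\le5|U|$.

Let $1\le|U|\le p^2$, and let $E$ be the span of the observed columns $U$ when $\Gamma=1$. Regard all observed rows of $A$ as a single stage $H+1$. Choose a basis of $E$ adapted to the subspaces
$$E^{(j)}=\{v\in E:v\text{ vanishes on the stages above }j\}.$$
Multiply the coordinates of each stage $l$ by $\Gamma^l$, and divide each basis vector introduced at level $j$ by $\Gamma^j$. As $\Gamma\to\infty$, that vector converges to its component on stage $j$, and the limits are linearly independent. Hence $P_U$ converges to the projection on a sum $E_1\oplus\dots\oplus E_{H+1}$, with $E_j$ supported on stage $j$.

The space $E_{H+1}$ is the span of the observed parts of the columns $A_U$, so it depends only on $U$ and $t_0$. If any date of a stage $j\le H$ is observed, then so is a full copy of $A$. In all cases, Lemma 5.2(b) therefore gives
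$$\sum_{j\le H}\dim E_j=\dim E^{(H)}\le|U|/p .$$
In particular, at most $|U|/p$ of the spaces $E_1,\dots,E_H$ are nonzero.

There are finitely many sets $U$, sign vectors, prefixes and suffixes. We may thus fix $\Gamma$ so that each $P_U$ is within $1/T_0$ of its limit in operator norm. On $\mathcal E$,
$$\|P_U\varepsilon\|^2\le\|\mathrm{proj}_{E_{H+1}}\varepsilon\|^2+\frac{|U|}p\cdot2p+2 .$$
By (5.2), the first term is at most $12|U|\log d$ for all $U$, except with probability $2d^{-2}$. This proves (i) for large $k$.

*Proof of (ii).* Condition on a value of $t_0$ for which a whole episode is observed, and on any randomization of the penalty. For $\varsigma\in\{-1,1\}^H$, let $\varepsilon^\varsigma$ be obtained by multiplying each $\varepsilon^{(j)}$ by $\varsigma_j$. This changes only the signs of the $u_j$. So it preserves the design, the penalty, the event $\mathcal E$ and the law of the errors.

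Fix $\varepsilon\in\mathcal E$ and its vectors $u_j$. Draw $(w,\varsigma)$ uniformly from $W\times\{-1,1\}^H$. Let $\Delta(w,\varsigma)$ be the error of the fitted values when $y=X\theta(w)+\varepsilon^\varsigma$.

If $w$ and $w+u_j$ belong to $W$, then
$$D_j=X\big(\theta(w+u_j)-\theta(w)\big)$$
does not depend on $w$. By Lemma 5.2(a), it equals $\Gamma^lQ_lu_j$ on stage $l\le j$ and vanishes elsewhere. On $\mathcal E$,
$$\langle Q_ju_j,\varepsilon^{(j)}\rangle=\|Q_j\varepsilon^{(j)}\|_1\ge p/3,\qquad\|Q_ju_j\|\ge\sqrt p/5,\qquad\|Q_lu_j\|\le\sqrt p .$$
As $\Gamma\to\infty$, uniformly on $\mathcal E$, the norm $\|D_j\|$ diverges and $\nu_j=D_j/\|D_j\|$ converges to $Q_ju_j/\|Q_ju_j\|$ placed on stage $j$. For large $\Gamma$, the Gram matrix of the $\nu_j$ has norm at most 2.

Pair each $(w,\varsigma)$ such that $\varsigma_j=1$ and $w+u_j\in W$ with $(w+u_j,\tilde\varsigma)$, where $\tilde\varsigma$ differs from $\varsigma$ only at $j$. The two error vectors differ by $2\varepsilon^{(j)}$ on stage $j$. The right side of (3.1) then has a limit of at least $2\sqrt p/3$, so it exceeds $\sqrt p/2$ for large $\Gamma$. At least one member of each pair thus satisfies $|\langle\nu_j,\Delta\rangle|\ge\sqrt p/4$.

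The pairs are disjoint, and they cover a fraction at least $(1-1/(2p))^p\ge1/2$ of all $(w,\varsigma)$. Lemma 3.3 applies with $a=\sqrt p/4$. It gives $\|\Delta\|^2\ge p^2/512$ with conditional probability at least $1/8$.

Now average over $\varepsilon$ and $t_0$, using $\mathbb P(\mathcal E)\ge1/2$. For uniform $w$, the squared error is at least $p^2/512$ with probability at least $\frac14\cdot\frac12\cdot\frac18$. The same is then true for some fixed $w$. $\square$

**Corollary 5.3.** *Let $k=\lfloor T^c\rfloor$ with $0<c<1$, and $k\le d\le T^{24}$. Call an estimator consistent if its prediction error tends to zero in probability, uniformly over $k$-sparse $\theta_0$.*

*(i) Under Assumption 4, subset selection is consistent.*

*(ii) Under Assumption 4, if $c<1/2$, some convex estimator is consistent.*

*(iii) If $c>1/2$, there is a sequence of stationary ergodic processes satisfying Assumptions 3 and 4 for which no convex estimator is consistent.*

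*Proof.* Use, in turn, Lemma 3.1, Theorem 4.1 with $\lambda^2=26k\log d$, and Theorem 5.1. $\square$

**Remark.** The failure in (iii) requires the feedback. If the regressors are generated from an independent copy of the errors, the design has the same law, and (4.3) gives a convex estimator with rate $k\log d/T$. Note also that the feedback is an even function of the past errors, as in volatility models. The vectors $\theta(w)$ are sparse both between and within the groups of Lemma 5.2, so knowledge of these groups does not help a convex estimator.

## 6 Binary regressors

The preceding process spans a very wide range of scales. A separation remains when all regressors are dummy variables. Here the feedback mechanism is unknown to the statistician and varies with $\theta_0$, although the law of the design does not.

**Theorem 6.1.** *Let $b=4^h$ with $h$ larger than an absolute constant. Let $k\ge1$, $d=kb$ and $T=kb^4$, and split the variables into $k$ groups of size $b$. For each $\theta_0\in\{0,1\}^d$ with one active variable per group, there is a process satisfying Assumption 3, with $x_t\in\{0,1\}^d$ and independent $\mathcal N(0,1)$ errors, such that every convex least squares estimator satisfies*
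$$\max_{\theta_0}\ \mathbb P_{\theta_0}\big(\|X(\hat\theta-\theta_0)\|^2\ge kh^2/256\big)\ge1/8 .$$

*Proof.* Give each group its own interval of $b^4$ dates, and treat the groups independently. We describe one group, with active index $i$.

Let $\mathcal P_1$ be the partition of the group into singletons. At stage $j\le h$, each class of $\mathcal P_j$ receives a run of $n_j=4^jb^2$ dates, on which $x_t$ is the indicator of the class. The runs are ordered by the smallest elements of the classes. The *score* of a class is the sum of the errors over its run, divided by $\sqrt{n_j}$.

To form $\mathcal P_{j+1}$, merge the class of $i$ with the other class of highest score, called its *partner*. Merge the remaining classes in uniformly random pairs. The stages use at most $4b^{7/2}\le b^4$ dates, and we set $x_t=0$ on the rest.

Each merger is a uniform perfect matching, whatever $i$ is. So the law of the partitions does not depend on $\theta_0$, and we condition on them. The partner's score is then the maximum of at least $2^h$ independent standard normal variables. It exceeds $\sqrt h$ with probability tending to one as $h\to\infty$. The sum of the squared scores at a stage is independent of the matching. By exchangeability, every score other than a partner's has second moment at most 2, and the squares of all scores in the group have expected sum at most $2b$.

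Choose an involution $i\mapsto i^j$ that exchanges the two classes of each pair merged after stage $j$. Let $\varphi_l(i)$ be the normalized indicator of the run of the class of $i$ at stage $l$. Replacing $i$ by $i^j$ changes the mean by
$$D_{i,j}=\sum_{l\le j}\sqrt{n_l}\,\big(\varphi_l(i^j)-\varphi_l(i)\big).$$
With $N_j=\sum_{l\le j}n_l$, we have $\|D_{i,j}\|^2=2N_j$, and $\langle D_{i,j},D_{i,j'}\rangle=N_j$ for $j<j'$. The unit vectors $\nu_{i,j}=D_{i,j}/\|D_{i,j}\|$ thus have inner products in $[0,2^{-|j-j'|-1}]$. Vectors from different groups are orthogonal. The Gram matrix of all $kh$ vectors therefore has norm at most 2.

Couple the errors $\varepsilon$ and $\tilde\varepsilon$ under $i$ and $i^j$ so that they differ only in the scores of this group. This is possible because all other components are independent of these scores and have the same law in both cases. Then $\mathbb E\|\varepsilon-\tilde\varepsilon\|^2\le8b$, while $2b\le\|D_{i,j}\|\le2\sqrt{n_j}$.

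On the right side of (3.1), the two partner scores of stage $j$ each appear with a coefficient of at least $1/2$. No other partner score appears in the inner product. The remaining terms, including the quadratic one, have absolute mean bounded by a constant. For large $h$, the right side therefore exceeds $\sqrt h/2$ with probability at least $1/2$.

Since $\nu_{i^j,j}=-\nu_{i,j}$, a uniform choice of $\theta_0$ gives $|\langle\nu_{i,j},\Delta\rangle|\ge\sqrt h/4$ with probability at least $1/4$. Lemma 3.3 with $H=kh$ completes the proof. $\square$

**Remark.** For $k\le b$, the lower bound has order $k\log^2T$, while Corollary 4.6 gives $O(k\log T)$ for subset selection with a ridge term. For fixed $k$, the convex bound of that corollary is $O(\log^2T)$, which is therefore the exact order. When $k$ grows and both the regressors and the coefficients are bounded by a power of $T$, we do not know where between $k\log^2T$ and $k^2\log^2T$ the best convex bound lies.

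## References

Abbasi-Yadkori, Y., Pál, D. and Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS* 24.

Aurenhammer, F., Hoffmann, F. and Aronov, B. (1998). Minkowski-type theorems and least-squares clustering. *Algorithmica* 20.

Babii, A., Ghysels, E. and Striaukas, J. (2022). Machine learning time series regressions with an application to nowcasting. *J. Bus. Econom. Statist.* 40.

Basu, S. and Michailidis, G. (2015). Regularized estimation in sparse high-dimensional time series models. *Ann. Statist.* 43.

Bellec, P. C. (2018). The noise barrier and the large signal bias of the Lasso and other convex estimators. arXiv:1804.01230.

Birgé, L. and Massart, P. (2001). Gaussian model selection. *J. Eur. Math. Soc.* 3.

Cai, T. T., Zhang, A. R. and Zhou, Y. (2022). Sparse group Lasso: optimal sample complexity, convergence rate, and statistical inference. *IEEE Trans. Inform. Theory* 68.

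Celentano, M. and Montanari, A. (2022). Fundamental barriers to high-dimensional regression with convex penalties. *Ann. Statist.* 50.

Feige, U. (2008). Small linear dependencies for binary vectors of low weight. In *Building Bridges*, Springer.

Guruswami, V., Kothari, P. K. and Manohar, P. (2022). Algorithms and certificates for Boolean CSP refutation: smoothed is no harder than random. *STOC*.

Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2021). On the power of preconditioning in sparse linear regression. *FOCS*.

Lattimore, T. (2023). A lower bound for linear and kernel regression with adaptive covariates. *COLT*.

Lin, L., Ying, M., Ghosh, S., Khamaru, K. and Zhang, C.-H. (2023). Statistical limits of adaptive linear models: low-dimensional estimation and inference. arXiv:2310.00532.

Meyer, M. and Woodroofe, M. (2000). On the degrees of freedom in shape-restricted regression. *Ann. Statist.* 28.

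Mikusheva, A. and Sølvsten, M. (2023). Linear regression with weak exogeneity. arXiv:2308.08958.

Oymak, S. and Hassibi, B. (2016). Sharp MSE bounds for proximal denoising. *Found. Comput. Math.* 16.

Oymak, S., Jalali, A., Fazel, M., Eldar, Y. C. and Hassibi, B. (2015). Simultaneously structured models with application to sparse and low-rank matrices. *IEEE Trans. Inform. Theory* 61.

Poignard, B. (2016). Asymptotic theory of the Sparse Group LASSO. arXiv:1611.06034.

Sauer, N. (1972). On the density of families of sets. *J. Combin. Theory Ser. A* 13.

Simon, N., Friedman, J., Hastie, T. and Tibshirani, R. (2013). A sparse-group Lasso. *J. Comput. Graph. Statist.* 22.

Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6.

Tan, B., Yang, A. and Rush, C. (2026). Spectral dependence of convex regularization: fundamental limits under right-rotationally invariant designs. arXiv:2608.07432.

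Traonmilin, Y., Gribonval, R. and Vaiter, S. (2021). A theory of optimal convex regularization for low-dimensional recovery. arXiv:2112.03540.

Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2014). Lower bounds on the performance of polynomial-time algorithms for sparse linear regression. *COLT*.

Zhang, Y., Wainwright, M. J. and Jordan, M. I. (2017). Optimal prediction for sparse linear models? Lower bounds for coordinate-separable M-estimators. *Electron. J. Stat.* 11.
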